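# Optimal Capacity of Bidirectional Associative Memories with Multiplicative Weight Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the weights of a bidirectional associative memory (BAM) carry multiplicative noise of variance $\sigma^2$, the capacity of Kosko's encoding rule has been estimated at $n/(2(1+\sigma^2)\log n)$, where $n$ is the size of the smaller layer. This paper studies the capacity over all encoding rules. We assume uniformly random pattern pairs, layers of comparable size, and independent noise obtained by scaling a fixed symmetric law, with $\sigma$ bounded. If the law has a finite fourth moment and $\sigma^2\log n\to\infty$, for example if $\sigma>0$ is fixed, the optimal capacity is asymptotically $n/(2\sigma^2\log n)$ for a typical pair and half of that for all pairs together. If instead $\sigma^2\log n$ stays bounded, it is linear in $n$. A single rule attains these values. With iterated recall, it also corrects any fixed fraction below $1/2$ of randomly placed input errors, and a small constant fraction of arbitrary ones. For fixed $\sigma>0$ and power tails of index $2<a<4$, the optimal capacity drops to order $n^{2-4/a}$.

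## 1 Introduction

An associative memory recovers a stored pattern from a damaged copy of it. The bidirectional associative memory (BAM) of Kosko [1] does this for pairs of bipolar patterns, called *library pairs*. Its two layers have $n$ and $p$ neurons, and one connection matrix serves for both directions of recall. Kosko's encoding rule adds up the outer products of the library pairs. Many other rules have been designed to store more pairs or to tolerate noisier inputs [2,3].

In hardware, the weights differ from their nominal values by random percentages. Leung, Sum and Wong [4] examined Kosko's rule under such multiplicative noise. For $n\le p$ and noise variance $\sigma^2$, they used a normal approximation to conclude that a given pair is a fixed point with high probability when

$$m<\frac{n}{2(1+\sigma^2)\log n},\tag{1}$$

where $m$ is the number of pairs. For recall in one pass from a fraction $\rho$ of input errors, their bound has an extra factor $1-2\rho$. Open weight faults were added in [5]. The factor $1+\sigma^2$ also appears in a recent analysis of Hebbian networks of arbitrary order [6]. The noiseless prototype of (1) is the theorem of McEliece et al. [7] for the Hopfield network.

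These results concern outer-product rules. For a single direction of recall, the pseudo-inverse rule removes crosstalk between patterns [8], and large margins are a known route to robustness [9,10]. We are not aware of a result that gives the best possible capacity of a BAM with noisy weights.

This paper gives that capacity for random libraries, $p=O(n)$, and independent symmetric noise with bounded $\sigma$. If the normalized noise has a fixed law with finite fourth moment and $\sigma^2\log n\to\infty$, then (1) can be replaced by

$$m\sim\frac{n}{2\sigma^2\log n},\tag{2}$$

and **no encoding rule does better**. The gain over (1) is the factor $1+\sigma^{-2}$. At the noise levels $\sigma^2=0.2$ and $0.4$ used in [4], this factor is $6$ and $3.5$. If $\sigma^2\log n$ is bounded, the capacity is linear in $n$. With $O(\log n)$ recall steps, (2) is not reduced by a fixed fraction $\rho<1/2$ of randomly placed input errors. We also show that finite variance alone, as assumed in [4], is insufficient: with power tails of index between $2$ and $4$, no rule reaches even (1).

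Section 2 describes the model and the new encoding rule. Section 3 analyzes the capacity and error correction of that rule. Section 4 proves the matching bounds for arbitrary rules, and Section 5 concludes.

## 2 BAM with Multiplicative Weight Noise

### 2.1 BAM

The library pairs are $(x_h,y_h)\in\{\pm1\}^n\times\{\pm1\}^p$ for $h=1,\dots,m$. Let $X$ and $Y$ be the matrices with columns $x_h$ and $y_h$. An *encoding rule* maps the library to a real $p\times n$ matrix $W=(w_{ji})$. It may use independent randomness and may know the law of the noise, but it does not see the noise itself. Kosko's rule is $W=YX^T$.

Given the implemented matrix $\tilde W$, recall alternates the updates $y\leftarrow\operatorname{sgn}(\tilde Wx)$ and $x\leftarrow\operatorname{sgn}(\tilde W^Ty)$. A neuron with zero input keeps its state. Pair $h$ is *stored* if

$$y_{jh}(\tilde Wx_h)_j>0\quad\text{and}\quad x_{ih}(\tilde W^Ty_h)_i>0\qquad\text{for all } i,j.\tag{3}$$

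The inequalities are strict because otherwise the zero matrix would store everything. Let $P_1$ be the probability that a uniformly chosen library pair is stored, and $P_2$ the probability that all pairs are stored.

### 2.2 Multiplicative Weight Noise

The implemented weights are

$$\tilde w_{ji}=(1+b_{ji})w_{ji},\qquad b_{ji}=\sigma\xi_{ji}.$$

The $\xi_{ji}$ are independent copies of a symmetric random variable $\xi$ of variance one, and are independent of the library and of $W$. We write $b=\sigma\xi$.

### 2.3 Biorthogonal Encoding

One would like to remove all crosstalk by solving $WX=nY$ and $W^TY=pX$. This is generally impossible, because it forces $nY^TY=pX^TX$. We therefore allow the outputs to deviate slightly from $\pm1$.

Let $\|\cdot\|$ be the operator norm, and put

$$[Z]_d=\max\Big\{\max_{i,h}|z_{ih}|,\ \|Z\|/\sqrt d\Big\}.$$

Define the *dual patterns* $V$ and $U$ by the convex programs

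$$\text{minimize }[V-X]_n\ \text{ subject to } X^TV=nI,\qquad \text{minimize }[U-Y]_p\ \text{ subject to } Y^TU=pI.\tag{4}$$

Among the minimizers, take the unique one of least Frobenius norm. If a program is infeasible, take $V=X$ or $U=Y$, respectively. The *biorthogonal rule* is $W=UV^T$. When both programs are feasible,

$$WX=nU,\qquad W^TY=pV.\tag{5}$$

The rule does not depend on $\sigma$ or on the law of $\xi$. If $D$ is a diagonal sign matrix, then replacing $X$ by $XD$ replaces $V$ by $VD$.

## 3 Analysis of the Biorthogonal Encoding

The following assumptions and notation apply in Sections 3 and 4.

- We let $n,m\to\infty$, with $n\le p\le rn$ for a constant $r$.
- The entries of $X$ and $Y$ are independent uniform signs.
- The law of $\xi$ is fixed. The level $\sigma\ge0$ may depend on $n$, but is bounded.
- For $k\in\{1,2\}$, put $\kappa_k=\sigma\sqrt{2k\log n}$.
- The letters $c,C$ denote positive constants, absolute unless the context indicates otherwise. The Euclidean norm is $|\cdot|$, and "w.h.p." means with probability tending to one.

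Besides Hoeffding's inequality, Gaussian concentration and Sauer's lemma, we use the following results.

**(F1)** [11, Theorem 5.39] With probability at least $1-2e^{-ct^2}$, the singular values of an $N\times m$ matrix of independent uniform signs lie within $C\sqrt m+t$ of $\sqrt N$.

**(F2)** [12] A matrix $Z$ with independent centered entries satisfies
$$E\|Z\|\le C\Big(\max_j\big(\textstyle\sum_iEz_{ji}^2\big)^{1/2}+\max_i\big(\sum_jEz_{ji}^2\big)^{1/2}+\big(\sum_{j,i}Ez_{ji}^4\big)^{1/4}\Big).$$

**(F3)** Let $T$ be a sum of independent centered variables bounded by $\ell$, with variance $v$. Bernstein's inequality gives $P(T>t)\le\exp(-t^2/(2v+2\ell t/3))$. Kolmogorov's converse [13, Lemma 8.1] gives $P(T>t)\ge\exp(-(1+o(1))t^2/(2v))$, uniformly as $t^2/v\to\infty$ and $t\ell/v\to0$.

**(F4)** [13, Theorem 4.4 and Proposition 2.3] For independent uniform signs $\varepsilon_i$, vectors $z_i$, scalars $|\alpha_i|\le1$ and any seminorm $q$,
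$$P\big(q(\textstyle\sum\alpha_i\varepsilon_iz_i)>t\big)\le2P\big(q(\sum\varepsilon_iz_i)>t\big).$$
For independent symmetric variables $Z_i$, we have $P(\max|Z_i|>t)\le2P(|\sum Z_i|>t)$.

### 3.1 Dual Patterns

We first show that the dual patterns are close to the library patterns. Write $\phi(s)=\sqrt{s\log(e/s)}$, which is increasing on $(0,1]$. Let $A_S$ denote the rows of $A$ indexed by $S$.

**Lemma 1.** *Let $A$ be an $N\times m$ matrix of independent uniform signs. With probability at least $1-4e^{-m}$, its singular values lie within $C\sqrt m$ of $\sqrt N$, and*
$$\|A_S\|\le C\big(\phi(|S|/N)\sqrt N+\sqrt m\big)\quad\text{for every nonempty } S.$$

*Proof.* Apply (F1) to $A$ with $t=C\sqrt m$. For $|S|=l$, apply it to $A_S$ with $t=C\sqrt{l\log(eN/l)+m}$, and sum over the at most $(eN/l)^l$ sets of each size. ∎

The next lemma is a Lipschitz form of Kashin's representation. Obtaining such representations by clipping, from bounds like those of Lemma 1, is an idea of Lyubarskii and Vershynin [14].

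**Lemma 2.** *There are absolute constants $\alpha_0,L>0$ with the following property. If $A$ satisfies the bounds of Lemma 1 and $m\le\alpha_0N$, then there is an odd, $4\sqrt N$-Lipschitz map $\mathcal K$ from the unit ball of $\mathbb R^m$ to $[-L,L]^N$ such that $A^T\mathcal K(z)=Nz$.*

*Proof.* Choose $\alpha_0$ and $\delta$ so small that $\|A\|\le2\sqrt N$, $A^TA\succeq\frac34NI$, and $\|A_S\|^2\le N/4$ whenever $|S|\le\delta N$. Put $L=\sqrt{32/\delta}$. Let $\psi$ clip each coordinate to $[-L,L]$, and set $\Psi(\lambda)=A^T\psi(A\lambda)/N$.

If $|\lambda|\le2$, at most $16N/L^2=\delta N/2$ coordinates of $A\lambda$ are clipped. Since $\psi$ is monotone, for $|\lambda|,|\lambda'|\le2$ we get

$$\langle\Psi(\lambda)-\Psi(\lambda'),\lambda-\lambda'\rangle\ge\tfrac12|\lambda-\lambda'|^2.\tag{6}$$

The map $\Psi$ is the gradient of a convex function $\Phi$. Given $|z|\le1$, minimize $\Phi(\lambda)-\langle z,\lambda\rangle$ over $|\lambda|\le2$. At an interior minimizer, $\Psi(\lambda)=z$. At a boundary minimizer, $\Psi(\lambda)-z=-t\lambda$ for some $t\ge0$. But (6) with $\lambda'=0$ gives $\langle\Psi(\lambda)-z,\lambda\rangle\ge2-2=0$, so $t=0$.

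Thus $\Psi(\lambda)=z$ has a solution $\lambda(z)$ in the ball. By (6) it is unique, hence odd, and it is $2$-Lipschitz in $z$. Take $\mathcal K(z)=\psi(A\lambda(z))$. ∎

Applying Lemma 2 column by column would control only the entries of $V-X$. We also need the operator norm. For this we correct each half of $X$ on the other half, and compare with a Gaussian matrix.

**Lemma 3.** *If $m\le\alpha_0n/3$, then with probability at least $1-Ce^{-m}$ there is a matrix $V$ with $X^TV=nI$ and $[V-X]_n\le C\sqrt{m/n}$.*

*Proof.* Split the rows of $X$ into blocks $A$ and $B$, with $N\ge n/3$ and $N'\ge n/3$ rows. Condition on a block $A$ that satisfies Lemma 1, and define a norm on $m\times m$ matrices by
$$\nu(F)=\min\{[Z]_n: A^TZ=F\}.$$
For diagonal $\Delta$, we have $\nu(F\Delta)\le\|\Delta\|\nu(F)$.

*Step 1: a Gaussian right-hand side.* Let $G$ be an $m\times m$ standard Gaussian matrix with columns $g_h$. Put $d_h=\max(|g_h|,\sqrt m)$, and let $Z$ have columns $\mathcal K(g_h/d_h)$. Then
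$$\nu(G)\le N^{-1}(\max_hd_h)\,[Z]_n .$$

The map $g_h\mapsto g_h/d_h$ is odd and $m^{-1/2}$-Lipschitz. So the columns of $Z$ are independent and centered, with norm at most $4\sqrt N$. For a unit vector $z$, it follows that $E|Zz|\le4\sqrt N$, and that $|Zz|$ is a $4\sqrt{N/m}$-Lipschitz function of $G$. Gaussian concentration and a $\frac12$-net of size $5^m$ give
$$P\big(\|Z\|>8\sqrt N(1+t)\big)\le5^me^{-mt^2/2}.$$

The entries of $Z$ are bounded by $L$, so $[Z]_n$ has $L^{2m}$-norm at most $C$. Also, $\max_hd_h\le\sqrt m+\|G\|$ has $L^{2m}$-norm at most $C\sqrt m$. By Cauchy–Schwarz,
$$\|\nu(G)\|_{L^m}\le C\sqrt m/n .$$

*Step 2: comparison.* Write $B=\operatorname{sgn}\Gamma$, where $\Gamma$ is standard Gaussian. Let $H$ be an independent copy of $\Gamma$, and set $\Gamma_\pm=(\Gamma\pm H)/\sqrt2$. These two matrices are independent and standard Gaussian. We have
$$E[\Gamma_+^T\Gamma_-\mid\Gamma]=\tfrac12(\Gamma^T\Gamma-N'I),\qquad E[\Gamma^T\Gamma-N'I\mid B]=\tfrac2\pi(B^TB-N'I).$$

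Given $\Gamma_+$, the columns of $\Gamma_+^T\Gamma_-$ are independent centered Gaussian vectors with covariance $\Gamma_+^T\Gamma_+\preceq\|\Gamma_+\|^2I$. Adding independent centered Gaussian columns raises this covariance to $\|\Gamma_+\|^2I$. Two applications of Jensen's inequality now give
$$\|\nu(B^TB-N'I)\|_{L^m}\le\pi\,\big\|\,\|\Gamma_+\|\,\big\|_{L^m}\,\|\nu(G)\|_{L^m}\le C\sqrt{m/n}.$$

*Step 3: assembly.* By Markov's inequality, outside an event of probability $e^{-m}$ there is $Z_1$ with $A^TZ_1=B^TB-N'I$ and $[Z_1]_n\le C\sqrt{m/n}$. Exchanging the blocks gives $Z_2$ with $B^TZ_2=A^TA-NI$ and the same bound. Stack $Z_1$ and $Z_2$ into a matrix $Z$. Then $X^TZ=X^TX-nI$, so $V=X-Z$ works. ∎

### 3.2 Capacity

By Lemmas 1 and 3, there is an absolute constant $C_0\ge1$ for which the following event $\mathcal G$ holds w.h.p. when $m\le\alpha_0n/3$. Both programs in (4) are feasible and, with $\theta=C_0\sqrt{m/n}$,

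$$[V-X]_n\le\theta,\qquad\|V\|\le(1+\theta)\sqrt n,\qquad\|V_S\|\le\big(C_0\phi(|S|/n)+\theta\big)\sqrt n\ \text{ for all } S\neq\emptyset.\tag{7}$$

The same bounds hold for $U,Y,p$ in place of $V,X,n$, with the same $\theta$. Let $w_j$ be row $j$ of $W$ and $w^i$ its column $i$. On $\mathcal G$, (5) and (7) give

$$\begin{aligned}y_{jh}(Wx_h)_j&\ge(1-\theta)n,&|w_j|&\le(1+\theta)^2\sqrt{nm},\\ x_{ih}(W^Ty_h)_i&\ge(1-\theta)p,&|w^i|&\le(1+\theta)^2\sqrt{pm}.\end{aligned}\tag{8}$$

Fix $k\in\{1,2\}$ and $0<\epsilon\le1$. For the rest of Section 3 we assume

$$m\le\frac{n}{\big((1+\epsilon)\kappa_k+C_1\big)^2},\tag{9}$$

$$\omega_n:=n^2\,E\min\{1,\ b^4m^2/n^4\}\to0.\tag{10}$$

Here $C_1\ge\max(3C_0,\sqrt{3/\alpha_0})$, so that $\theta\le1/3$. Condition (9) implies $\sigma^2m\le n/\log n$. Hence **(10) is automatic if $E\xi^4<\infty$**, since then $\omega_n\le E\xi^4/\log^2n$.

Put $R=\tilde W-W=(b_{ji}w_{ji})$ and $\ell=n/\log^2n$.

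**Lemma 4.** *W.h.p., $\|R\|=o(n)$, and each row and each column of $R$ has at most one entry of modulus greater than $\ell$.*

*Proof.* Replace $X$ by $XD$, where $D$ has independent uniform signs $d_h$ on its diagonal. This preserves the law of the library and the event $\mathcal G$. It changes $w_{ji}$ into $\sum_hd_hu_{jh}v_{ih}$, whose coefficients are bounded by $4$ on $\mathcal G$. Therefore $E[w_{ji}^4\mathbf 1_{\mathcal G}]\le Cm^2$. Also, by Hoeffding's inequality, $\max|w_{ji}|\le C\sqrt{m\log n}$ w.h.p.

Conditioning on $b_{ji}$ and using the concavity of $\min(1,\cdot)$, we get
$$\sum_{j,i}E\big[\mathbf 1_{\mathcal G}\min(1,R_{ji}^4/n^4)\big]\le Cr\omega_n .$$
Let $R'_{ji}=R_{ji}\mathbf 1_{\mathcal G}\mathbf 1\{|R_{ji}|\le n\}$. Then $R'=R$ w.h.p. Given the library, the entries of $R'$ are independent and symmetric. So (F2), (8) and Jensen's inequality give
$$E\|R'\|\le C\big(\sigma\sqrt{pm}+n(r\omega_n)^{1/4}\big)=o(n).$$

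Now condition on a library with $\max|w_{ji}|\le C\sqrt{m\log n}$. By Markov's inequality, each entry of $R$ exceeds $\ell$ in modulus with probability at most $C\omega_nn^{-2}\log^{10}n$. The probability that some row or column contains two such entries is $O(n^{-1}\log^{20}n)$. ∎

We call the *designated pairs* one arbitrary fixed pair when $k=1$, and all pairs when $k=2$.

**Theorem 1.** *Assume (9) and (10), and put $\gamma=\epsilon/7$. Under the biorthogonal rule, w.h.p. every designated pair satisfies*
$$y_{jh}(\tilde Wx_h)_j\ge\gamma n,\qquad x_{ih}(\tilde W^Ty_h)_i\ge\gamma p\qquad\text{for all } i,j.$$
*In particular, $P_k\to1$.*

*Proof.* Condition on a library in $\mathcal G$. Let $R^0$ keep only the entries of $R$ of modulus at most $\ell$, and put $t=(1-\theta)n/(1+\epsilon/2)\ge n/3$. By (8) and (9),
$$\frac{(1-\theta)n}{|w_j|}\ge(1-3\theta)\sqrt{n/m}=\sqrt{n/m}-3C_0\ge(1+\epsilon)\kappa_k .$$
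So $(R^0x_h)_j$ is a sum of independent centered variables bounded by $\ell$, with variance at most
$$\sigma^2|w_j|^2\le\frac{t^2}{2k(1+2\epsilon/3)\log n}.$$

Since $\ell/t\le3/\log^2n$, Bernstein's inequality gives
$$P\big(|(R^0x_h)_j|>t\big)\le2n^{-k(1+\epsilon/2)}$$
for large $n$. The same bound holds for $(R^{0\,T}y_h)_i$ with $t$ replaced by $tp/n$, because $p\ge n$. There are $O(n^k)$ such events for the designated pairs, so w.h.p. none occurs.

By Lemma 4, the omitted entries change each neuron's input by at most $\|R\|=o(n)$. The forward margins are therefore at least
$$(1-\theta)n-t-o(n)\ge\epsilon n/6-o(n).$$
In the same way, the backward margins are at least $\epsilon p/6-o(n)$. ∎

### 3.3 Error Correction

For the noiseless Hopfield network, Komlós and Paturi [15] corrected arbitrary errors by showing that error sets contract. Burshtein [16] showed that iteration corrects random errors up to one half without loss of capacity. We adapt the contraction approach to the biorthogonal rule with noisy weights.

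Fix an absolute constant $\rho_0>0$ with $C_0\phi(2\rho_0)\le1/8$.

**Lemma 5.** *Suppose that $C_1$ is large enough in terms of $\epsilon$. Then w.h.p. the following holds for every designated pair. If the state of one layer has a fraction $s\le\rho_0$ of errors, the next update leaves a fraction at most $s/4$ of errors in the other layer.*

*Proof.* Work on $\mathcal G$, and assume the conclusions of Lemma 4 and Theorem 1. Choose $0<s_1\le\rho_0$ with $C_0\phi(2s_1)\le\sqrt\gamma/8$. Take $C_1$ so large that $\theta\le\sqrt\gamma/8$. The function $\beta(s)=C_0\phi(s)+\theta$ then satisfies $\beta(2\rho_0)\le1/4$ and $\beta(2s_1)\le\sqrt\gamma/4$.

We treat the forward update, as the backward one is identical. The case $s=0$ follows from Theorem 1. Let $x$ differ from $x_h$ on a set $S$ of size $sn>0$. Suppose that more than $sp/4$ indices satisfy $y_{jh}(\tilde Wx)_j\le0$. Choose a set $T$ of $tp=\lfloor sp/4\rfloor+1$ of them, so that $s/4<t\le s/4+1/p$.

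The submatrix of $\tilde W$ on $T\times S$ has norm at most $\|U_T\|\|V_S\|+\|R\|$. Hence
$$\Sigma:=\sum_{j\in T}y_{jh}(\tilde Wx_h)_j\le\sum_{j\in T}y_{jh}\big(\tilde W(x_h-x)\big)_j\le2\big(\beta(s)\beta(t)+o(1)\big)np\sqrt{st}.$$
Since $s<4t$, this gives $\Sigma\le4(\beta(s)\beta(t)+o(1))npt$.

If $s\le s_1$, then $\Sigma\le(\gamma/4+o(1))npt$. This contradicts Theorem 1, which gives $\Sigma\ge\gamma npt$.

If $s>s_1$, then $\Sigma\le(1/4+o(1))npt$. But $t>s_1/4$, so (8) gives
$$\Sigma\ge(1-\theta)npt-\|R\|\sqrt{npt}\ge(2/3-o(1))npt,$$
which is again a contradiction. ∎

**Theorem 2.** *Fix $\rho<1/2$. Assume (9) and (10), with $C_1$ large enough in terms of $\epsilon$ and $\rho$. Under the biorthogonal rule, w.h.p. every designated pair is recalled exactly in $O(\log n)$ updates from the following inputs, presented to either layer:*

*(a) every input with a fraction at most $\rho_0$ of errors, even if it is chosen with knowledge of the library and the noise;*

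*(b) an input with a fraction at most $\rho$ of errors, whose positions are chosen for that pair independently of the library and the noise.*

*Proof.* Part (a) follows by iterating Lemma 5.

For (b), condition on the error positions. Let $x$ be the damaged copy of $x_h$, and put $\mu=\langle x,x_h\rangle/n\ge1-2\rho$. Write $X^Tx=\mu ne_h+z$, where $e_h$ is a coordinate vector and $z_h=0$. Given $x_h$, the other coordinates $z_l$ are independent sums of $n$ uniform signs, so $E\exp(z_l^2/(4n))\le\sqrt2$. Hence
$$P(|z|^2>4mn)\le2^{m/2}e^{-m},$$
which is small enough for a union bound over all $m$ pairs.

With $u_h$ denoting column $h$ of $U$, we have
$$\tilde Wx=\mu n\,u_h+U\big(z+(V-X)^Tx\big)+Rx .$$
By (7) and Lemma 4, the sum of the last two terms has norm at most $(6\theta+o(1))n\sqrt p$. A neuron can be wrong only if its coordinate of this sum has modulus at least $\mu n/2$. So the error fraction after one update is at most
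$$4(6\theta+o(1))^2/(1-2\rho)^2 .$$
For large $C_1$ this is below $\rho_0$, and (a) applies. Inputs to the other layer are handled in the same way. ∎

## 4 Analysis of Arbitrary Encoding Rules

From now on, $W$ comes from any encoding rule, and (9) and (10) are no longer assumed. We use only the forward inequalities in (3). Given the library and $W$, the noise in different rows is independent.

We may always restrict attention to a sub-library chosen independently of the patterns, treating the other pairs as extra randomness of the rule. A uniformly chosen sub-library has the same value of $P_1$, and its value of $P_2$ is no smaller.

### 4.1 Capacity

Suppose that $\sigma^2\log n\to\infty$. Fix $k\in\{1,2\}$ and $\epsilon>0$, and put
$$m_0=\lceil(1+\epsilon)n/\kappa_k^2\rceil,\qquad K=\lceil n/\log^4n\rceil .$$
Then $m_0=o(n)$ and $K\log n=o(m_0)$. Choose $0<\eta\le1/100$ such that

$$1+\eta\le(1-3\eta)(1-\eta)^2\sqrt{1+\epsilon}.\tag{11}$$

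Choose $L'$ so that $\zeta=\xi\mathbf 1\{|\xi|\le L'\}$ has standard deviation $s_0\ge1-\eta$.

The noise in a row need not be close to normal, because a rule may use a few very large weights. We separate those weights, in the spirit of Montgomery-Smith's treatment of Rademacher sums [17]. For $w\in\mathbb R^n$, let $\bar w$ be obtained by clipping all entries at the $K$-th largest modulus. Then $w-\bar w$ has fewer than $K$ nonzero entries, and $\max_i\bar w_i^2\le|\bar w|^2/K$. Set
$$\tau(w)=(1-\eta)s_0\kappa_k|\bar w| .$$
Call pair $h$ *weak at $j$* if $y_{jh}\langle w_j,x_h\rangle\le\tau(w_j)$. Let $X^S$ consist of the columns of $X$ indexed by $S$.

**Lemma 6.** *Let $m_0\le m\le n$. W.h.p., the following holds for every set $S$ of $m_0$ pairs and every matrix $W$. We have $\|X^S\|\le(1+\eta)\sqrt n$, and there are at least $p/2$ neurons $j$ at each of which at least $\eta m_0$ pairs of $S$ are weak.*

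*Proof.* There are at most $(en/m_0)^{m_0}=e^{o(n)}$ sets $S$. So the norm bound follows from (F1) with $t=\eta\sqrt n/2$.

Call $j$ *balanced* for $S$ if
$$\Big|\sum_{h\in S}y_{jh}\mathbf 1\{\langle w',x_h\rangle>t\}\Big|\le\eta m_0/2$$
for all real $t$ and all $w'$ with at most $K$ nonzero entries. Given $X$, Sauer's lemma shows that these indicators cut out at most $n^K(m_0+1)^{K+1}=e^{o(m_0)}$ subsets of $S$. By Hoeffding's inequality, $j$ is unbalanced with probability at most $e^{-\eta^2m_0/9}$, independently over $j$. The probability that some $S$ has more than $p/2$ unbalanced neurons is thus at most $2^{n+p}e^{-\eta^2m_0p/18}\to0$.

Fix a balanced $j$. Put $w=w_j$ and $\tau=\tau(w)$, and let
$$g_h=y_{jh}\langle w-\bar w,x_h\rangle,\qquad f_h=y_{jh}\langle\bar w,x_h\rangle .$$
Applying balance to $\pm(w-\bar w)$ gives, for all $t\ge0$,

$$\#\{h\in S:g_h>t\}-\#\{h\in S:g_h<-t\}\le\eta m_0.\tag{12}$$

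If $\bar w=0$, then (12) with $t=0$ shows that at least $(1-\eta)m_0/2$ pairs are weak.

Otherwise, let $\chi$ denote clipping to $[-\tau,\tau]$. Integrating (12) over $[0,\tau]$ gives $\sum_{h\in S}\chi(g_h)\le\eta\tau m_0$. A pair that is not weak has $g_h+f_h>\tau$, and so $\tau-\chi(g_h)\le|f_h|$. Every pair has $\tau-\chi(g_h)\le2\tau$. If $q$ pairs of $S$ are weak, it follows that
$$(1-\eta)\tau m_0\le2\tau q+\sum_{h\in S}|f_h|\le2\tau q+(1+\eta)\sqrt{m_0n}\,|\bar w|\le2\tau q+(1-3\eta)\tau m_0 .$$
The last step uses (11) and the definition of $m_0$. Hence $q\ge\eta m_0$. ∎

Say that neuron $j$ *fails* on pair $h$ if $y_{jh}(\tilde Wx_h)_j\le0$.

**Lemma 7.** *Condition on the library and $W$, and let $M$ be a set of pairs that are weak at $j$. Assume one of the following:*

- *$k=1$ and $M$ is a single pair;*
- *$k=2$, $|M|\ge\eta m_0$ and $\|X^M\|^2\le2n$.*

*Then, for large $n$, neuron $j$ fails on some pair of $M$ with probability at least $n^{-1+\eta}/8$.*

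*Proof.* Put $w=w_j$. If $\bar w=0$, then $\tau(w)=0$, and the probability is at least $1/2$ by symmetry of the noise.

Otherwise, let $\zeta_i=\xi_{ji}\mathbf 1\{|\xi_{ji}|\le L'\}$, and define
$$a_i=\bar w_i/|\bar w|,\qquad T_h=s_0^{-1}\sum_ia_i\zeta_ix_{ih},\qquad z=(1-\eta)\sqrt{2k\log n}.$$
By symmetry, the failure probability is at least
$$\tfrac12P\Big(\max_{h\in M}\big|\sigma\textstyle\sum_i\xi_{ji}w_ix_{ih}\big|>\tau(w)\Big)\ \ge\ \tfrac14P\Big(\max_{h\in M}T_h>z\Big).$$
The inequality is (F4), applied conditionally on the moduli $|\xi_{ji}|$.

Each $T_h$ has variance one and summands of size $O(K^{-1/2})$. Kolmogorov's bound in (F3) gives $P(T_h>z)\ge n^{-k(1-\eta)}$ for large $n$. This settles the case $k=1$.

For $k=2$, the correlations $c_{hl}=ET_hT_l=\sum_ia_i^2x_{ih}x_{il}$ satisfy
$$\sum_{l\in M}c_{hl}^2\le\|X^M\|^2\sum_ia_i^4\le2n/K\le2\log^4n .$$
So each $h$ has at most $2\eta^{-2}\log^4n$ indices $l$ with $|c_{hl}|>\eta$. Since $|M|\ge\eta m_0$ and $m_0$ is at least of order $n/\log n$, a greedy choice gives $\lceil n^{1-\eta}\rceil$ pairs in $M$ whose mutual correlations are at most $\eta$. For two of these, Bernstein's inequality gives
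$$P(T_h>z,\ T_l>z)\le P(T_h+T_l>2z)\le n^{-4(1-\eta)^2/(1+\eta)+o(1)}\le n^{-3.8}.$$
By Bonferroni's inequality,
$$P\big(\max_{h\in M}T_h>z\big)\ge n^{1-\eta}n^{-2+2\eta}-n^{-1.8}\ge\tfrac12n^{-1+\eta}.\qquad∎$$

**Theorem 3.** *Suppose that $\sigma^2\log n\to\infty$, and fix $\epsilon>0$. Every encoding rule satisfies the following.*

*(a) If $m\le n$, then w.h.p. fewer than $(1+\epsilon)n/(2\sigma^2\log n)$ pairs are stored. If $m>n$, then $P_1\to0$.*

*(b) If $m\ge(1+\epsilon)n/(4\sigma^2\log n)$, then $P_2\to0$.*

*Proof.* (a) Take $k=1$. The first claim is trivial for $m<m_0$, so let $m_0\le m\le n$, and assume the conclusion of Lemma 6.

Call a pair *exceptional* if it is weak at fewer than $\eta p/2$ neurons. A set of $m_0$ exceptional pairs would have fewer than $\eta m_0p/2$ weak incidences, contradicting Lemma 6. So at most $m_0-1$ pairs are exceptional. By Lemma 7 and the independence of the rows, any other pair is stored with conditional probability at most $\exp(-\eta n^\eta/16)$. A union bound proves the first claim. The second follows by passing to a sub-library of size $n$.

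(b) Take $k=2$ and pass to a sub-library of size $m_0$. By Lemmas 6 and 7, w.h.p. there are $p/2$ neurons each of which fails on some pair with conditional probability at least $n^{-1+\eta}/8$, independently. Hence $P_2\le\exp(-n^\eta/16)+o(1)$. ∎

We can now state the capacity.

**Corollary 1.** *Assume $E\xi^4<\infty$, and let $k\in\{1,2\}$.*

*(a) Suppose that $\sigma^2\log n\to\infty$, and put*
$$m_k^*=\frac{n}{2k\sigma^2\log n}.$$
*Fix $\epsilon>0$ and $\rho<1/2$. If $m\le(1-\epsilon)m_k^*$, the biorthogonal rule has $P_k\to1$ and corrects errors as in Theorem 2. If $m\ge(1+\epsilon)m_k^*$, every rule has $\limsup P_k<1$.*

*(b) Suppose that $\sigma^2\log n$ is bounded, and fix $\rho<1/2$. There is $\alpha>0$, depending on that bound and on $\rho$, such that the biorthogonal rule has $P_k\to1$ and corrects errors as in Theorem 2 for $m\le\alpha n$. For $m\ge3n$, every rule has $\limsup P_k<1$.*

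*Proof.* Condition (10) is automatic, so both positive statements follow from Theorems 1 and 2. The negative statement in (a) follows from Theorem 3, applied with $\epsilon/2$.

For (b), the vectors $(\operatorname{sgn}\langle w,x_h\rangle)_h$ with no zero entry take at most $2\sum_{i<n}\binom{m-1}{i}$ values [18]. For $m\ge3n$ this is at most $2^me^{-cm}$. The first row of $Y$ is independent of $X$, so w.h.p. it is at Hamming distance at least $c'm$ from all these vectors, for an absolute $c'>0$. A small perturbation of $w$ removes zero inner products without changing the other signs. Thus the first neuron fails on at least $c'm$ pairs, whatever $\tilde W$ is. ∎

### 4.2 Heavy-Tailed Noise

The fourth moment in Corollary 1 cannot be replaced by any lower moment. With heavier tails, a single noisy weight can outweigh the signal in its row.

**Theorem 4.** *Fix $\sigma>0$ and $2<a<4$. Suppose that $c_1t^{-a}\le P(|\xi|>t)\le c_2t^{-a}$ for all $t\ge1$, where $c_1,c_2>0$.*

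*(a) If $m=o(n^{2-4/a})$, the biorthogonal rule has $P_2\to1$ and corrects errors as in Theorem 2.*

*(b) If $m/n^{2-4/a}\to\infty$, every rule has $P_1\to0$.*

*Proof.* (a) Integrating the tail gives $E\min\{1,(\xi/T)^4\}=O(T^{-a})$. With $T=n/(\sigma\sqrt m)$, we get $\omega_n=O(n^{2-a}m^{a/2})\to0$. Also, $2-4/a<1$, so (9) holds for large $n$. Theorems 1 and 2 apply.

(b) Passing to a sub-library, assume $m\le n$. Then $\|X\|\le C\sqrt n$ w.h.p. Fix $\Lambda\ge\max(1,\sigma)$, and put $\tau_j=\Lambda\sqrt{n/m}\,|w_j|$. For each $j$, at most $C^2m/\Lambda^2$ pairs have $y_{jh}\langle w_j,x_h\rangle>\tau_j$. So all but $2C^2m/\Lambda^2$ pairs satisfy $y_{jh}\langle w_j,x_h\rangle\le\tau_j$ for at least $p/2$ neurons $j$.

Consider such a pair and such a neuron. If $w_j=0$, the neuron fails surely. Otherwise, by symmetry and (F4), it fails with conditional probability at least
$$\tfrac14P\big(\max_i|b_{ji}w_{ji}|>\tau_j\big)\ge\tfrac18\min\Big\{1,\ c_1\sigma^a\tau_j^{-a}\sum_i|w_{ji}|^a\Big\}.$$
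Here we used $\tau_j\ge\sigma|w_{ji}|$. Since $\sum_i|w_{ji}|^a\ge n^{1-a/2}|w_j|^a$, this probability is at least
$$\tfrac18\min\{1,\ c_1(\sigma/\Lambda)^an^{1-a}m^{a/2}\}.$$

Multiplied by $p/2$, this quantity tends to infinity. By the independence of the rows, the pair is stored with probability $o(1)$. Therefore $\limsup P_1\le2C^2/\Lambda^2$, and we let $\Lambda\to\infty$. ∎

For example, symmetric noise with tail index $3$ has finite variance, yet it limits every rule, including Kosko's, to order $n^{2/3}$ pairs. So (1) needs a tail assumption.

## 5 Conclusion

We have determined the best capacity that any encoding rule can give a BAM under the assumptions of Section 3. For noise with a finite fourth moment and $\sigma^2\log n\to\infty$, it is asymptotically
$$\frac{\min(n,p)}{2\sigma^2\log\min(n,p)}$$
for a typical pair, and half of this for all pairs. The term $1$ in the factor $1+\sigma^2$ of (1) can thus be removed by encoding, while the term $\sigma^2$ cannot. The biorthogonal rule attains this capacity and still corrects input errors under iterated recall.

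Our results are asymptotic, and we make no claim about particular network sizes. Unlike Kosko's rule, the biorthogonal rule needs the whole library at once. We have not optimized the worst-case radius $\rho_0$, and we have not treated recall in a single pass. When $\sigma^2\log n$ is bounded, we obtain the order of the capacity but not its constant.

## References

1. Kosko, B.: Bidirectional associative memories. IEEE Trans. Syst. Man Cybern. 18, 49–60 (1988)
2. Leung, C.S.: Optimum learning for bidirectional associative memory in the sense of capacity. IEEE Trans. Syst. Man Cybern. 24, 791–796 (1994)
3. Shen, D., Cruz, J.B.: Encoding strategy for maximum noise tolerance bidirectional associative memory. IEEE Trans. Neural Networks 16, 293–300 (2005)
4. Leung, C.S., Sum, P.F., Wong, T.-T.: Analysis on bidirectional associative memories with multiplicative weight noise. In: ICONIP 2007, Part I, LNCS 4984, pp. 289–298 (2008)
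5. Leung, C.S., Sum, P.F., Ho, K.: The effect of weight fault on associative networks. Neural Comput. Appl. 20, 113–121 (2011)
6. Bhattacharjee, S., Martin, I.: Accuracy and capacity of modern Hopfield networks with synaptic noise. arXiv:2503.00241 (2025)
7. McEliece, R.J., Posner, E.C., Rodemich, E.R., Venkatesh, S.S.: The capacity of the Hopfield associative memory. IEEE Trans. Inform. Theory 33, 461–482 (1987)
8. Personnaz, L., Guyon, I., Dreyfus, G.: Information storage and retrieval in spin-glass like neural networks. J. Physique Lett. 46, L359–L365 (1985)
9. Krauth, W., Mézard, M.: Learning algorithms with optimal stability in neural networks. J. Phys. A 20, L745–L752 (1987)
10. Rubin, R., Abbott, L.F., Sompolinsky, H.: Balanced excitation and inhibition are required for high-capacity, noise-robust neuronal selectivity. arXiv:1705.01502 (2017)
11. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing, pp. 210–268. Cambridge University Press (2012)
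12. Latała, R.: Some estimates of norms of random matrices. Proc. Amer. Math. Soc. 133, 1273–1282 (2005)
13. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
14. Lyubarskii, Y., Vershynin, R.: Uncertainty principles and vector quantization. IEEE Trans. Inform. Theory 56, 3491–3501 (2010)
15. Komlós, J., Paturi, R.: Convergence results in an associative memory model. Neural Networks 1, 239–250 (1988)
16. Burshtein, D.: Nondirect convergence radius and number of iterations of the Hopfield associative memory. IEEE Trans. Inform. Theory 40, 838–847 (1994)
17. Montgomery-Smith, S.J.: The distribution of Rademacher sums. Proc. Amer. Math. Soc. 109, 517–522 (1990)
18. Cover, T.M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. 14, 326–334 (1965)
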